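\documentclass[a4paper,12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\DeclareMathOperator\sP{P}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\spn{span}
\DeclareMathOperator\TV{TV}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{Limits of Root Identification for Mixtures of Non-Stationary Strand-Symmetric Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strand-symmetric substitution model can locate the root of a phylogeny when complementary bases have unequal frequencies at the root. We ask how much of this ability survives when alignment columns fall into unobserved classes, each with its own parameters. Fix a binary unrooted tree and take two mixtures with positive parameters and invertible transition matrices. Suppose they give the same distribution of columns, and that this distribution is not invariant under complementation. If they have $N$ classes with skewed root composition between them, we prove that at most $3N-5$ nodes separate their roots. No genericity is assumed, and for every $N\geq2$ we construct mixtures that attain the bound. Two classes can therefore already make the root unidentifiable, and the worst ambiguity with $m$ classes is linear in $m$. If the observed skew near the root is bounded away from zero and the generating model is uniformly nondegenerate along the path between the roots, the ambiguity is only logarithmic in the number of classes. That order is also optimal.
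\end{abstract}

\section{Introduction}

An unrooted phylogeny does not say which groups of taxa are clades or in which direction a trait has changed. When there is no reliable outgroup and no molecular clock, the direction of time has to be read from the substitution process. \citet{chang1996} showed that the general Markov model cannot supply it. \citet{kaehler2017} showed that a {\it strand-symmetric} model can, provided that the base composition at each internal node is asymmetric in a suitable sense.

Kaehler's theorem assumes that all alignment columns evolve under one process, and he names rate heterogeneity among columns as a direction for further work. The question matters in practice. \citet{hannaford2020}, for example, infer roots from non-stationary models with rate variation, and study identifiability by simulation because proofs are available only in special cases.

Much more is known about the effect of heterogeneity on the unrooted tree. \citet{steel1994} showed that unknown rate distributions can make different topologies indistinguishable, and \citet{evans2004} gave a related example for edge lengths. \citet{matsen2007} found two-class mixtures on one tree that imitate a single process on another, and \citet{allman2012} studied when such imitation is possible. In the positive direction, \citet{rhodes2012} proved that general Markov mixtures with many classes on a large tree are generically identifiable, and \citet{kagy2025} extended this to the strand-symmetric model among others. These positive results exclude an exceptional set of parameters and do not address the location of the root.

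We determine how far a strand-symmetric mixture can misplace the root of a given binary tree. Call a class {\it skewed} if its root distribution changes under complementation, and {\it regular} if its parameters are positive and its transition matrices are invertible. If the distribution of columns is invariant under complementation, a regular mixture can be rooted on any edge. Otherwise, two regular mixtures with that distribution and $N$ skewed classes in total have roots at most $3N-5$ nodes apart (Theorem~\ref{upper}). The bound does not depend on the size of the tree or on the number of classes that are not skewed. It is attained for every $N\geq2$, by mixtures whose skewed classes each satisfy Kaehler's conditions for recovering the root (Theorem~\ref{sharp}). With $n$ taxa and edges of equal length, $4n-5$ Jukes--Cantor rate classes with suitable root compositions make all root edges indistinguishable (Proposition~\ref{ras}).

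We then show that imitating a substantial skew is far more expensive. Suppose that the taxa on one side of the root have a fixed skew, and that the generating matrices are uniformly nondegenerate along a path leading into the other side. Moving the root $d$ nodes along this path requires exponentially many classes in $d$, even if only a close approximation is wanted (Theorem~\ref{robust}). Exponentially many always suffice (Proposition~\ref{doubling}).

The proofs draw on several earlier ideas. The closest algebraic result is the splitting theorem of \citet{lovitz2023}, which implies that a minimal linearly dependent set of $N$ product tensors varies in at most $N-2$ factors. Our classes are hidden Markov chains rather than product tensors, and classes with different roots may agree along the whole path between those roots, so that theorem does not apply. We instead follow the span of the partial likelihood vectors along the path. This device is familiar from the theory of hidden Markov models and of matrix product states \citep[see][]{cuevas2017}. The new step is to show that positivity and complementation together force this span to grow at a definite rate. Our examples use linear dependence among points of a polynomial curve, which is also a standard source of sharpness for Kruskal-type theorems \citep{derksen2013}. Theorem~\ref{robust} uses the near singularity of different classes on a large tree, a phenomenon exploited by \citet{mossel2012}.

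Section~\ref{notation} sets out the model. Section~\ref{identifiability} proves the bound $3N-5$ and gives the examples. Section~\ref{data} treats approximate fits and maximum likelihood, and Section~\ref{discussion} discusses what remains open.

\section{Mixture Models on Trees: Definitions and Notation}\label{notation}

Order the states as $(\mathrm{A},\mathrm{C},\mathrm{G},\mathrm{T})$ and write $\bar a$ for the complement of the state $a$. A {\it pattern} $x$ assigns a state to each of a set of terminal nodes, and $\bar x$ is obtained by complementing every entry. Let $S$ be the permutation matrix of complementation. A matrix $P$ is {\it strand-symmetric} if $SPS=P$. A vector or matrix is {\it positive} if all of its entries are.

Throughout, $\cT$ is an unrooted tree whose internal nodes have degree three. To {\it root} $\cT$ on an edge $e$ is to subdivide $e$ by a node $r$ and direct all edges away from $r$. A {\it class} rooted on $e$ consists of a distribution $\pi$ at $r$ and a strand-symmetric stochastic matrix $P^{uv}$ on each directed edge. It defines Markov random variables $X_v$ at the nodes, with marginal distributions $\pi^v$. For any descendant $v$ of $u$ we write $P^{uv}$ for the product of the matrices from $u$ to $v$.

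\begin{dfn}
A class is {\it regular} if $\pi$ is positive and every edge matrix is positive and invertible. It is {\it skewed} if $\pi\neq\pi S$.
\end{dfn}

The condition on the matrices holds whenever they are exponentials of irreducible rate matrices. \citet{kaehler2017} calls a positive distribution {\it compositionally asymmetric} if the four ratios $\pi(a)/\pi(\bar a)$ are distinct, which is stronger than being skewed. His conditions for recovering the root hold for a regular class if $\pi^v$ is compositionally asymmetric at the root and at every other internal node.

A {\it mixture} rooted on $e$ is a finite collection of classes $c$ rooted on $e$, with positive weights $w_c$ that sum to one. It is regular if every class is. Its {\it pattern distribution} is $p=\sum_cw_cp_c$, where $p_c$ is the distribution of the terminal states in class $c$.

\begin{dfn}
Put $\bar p(x)=p(\bar x)$. The distribution $p$ is {\it symmetric} if $p=\bar p$ and {\it asymmetric} otherwise.
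\end{dfn}

The distribution $p_c$ is linear in the root distribution $\pi_c$, and replacing $\pi_c$ by $\pi_cS$ gives $\bar p_c$. Hence $p-\bar p$ is computed by giving each class the signed root weights
\begin{align}
w_c(\pi_c-\pi_cS).\label{signed}
\end{align}
Only skewed classes contribute.

For edges $e$ and $e'$, let $d(e,e')$ be the number of nodes of $\cT$ on the path joining their midpoints. Thus adjacent edges are one node apart. When $d=d(e,e')\geq1$ we name these nodes $v_1,\ldots,v_d$, starting from $e$. The terminal nodes fall into nonempty sets $L_0,\ldots,L_{d+1}$, where $L_0$ lies beyond $e$, $L_{d+1}$ lies beyond $e'$, and $L_j$ belongs to the subtree that leaves the path at $v_j$.

Finally, let $L$ be a nonempty set of terminal descendants of a node $v$ in a regular class, and put $E(a,x)=\sP(X_L=x\mid X_v=a)$. Then $E(\bar a,\bar x)=E(a,x)$. Also $E$ has rank four, because summing out all but one member of $L$ gives an invertible matrix.

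\section{Identifiability of the Root}\label{identifiability}

\subsection{Identifiability with a Single Class}

We begin by isolating the property on which rooting depends.

\begin{prop}\label{single}
Take a regular class with pattern distribution $p$.
\begin{enumerate}[label=(\alph*)]
\item If it is not skewed, then for every edge there is a regular class rooted on that edge that is not skewed and has pattern distribution $p$.
\item If it is skewed, then every regular class with pattern distribution $p$ is rooted on the same edge.
\end{enumerate}
\end{prop}

\begin{remark}\label{anywhere}
If a regular mixture has a symmetric pattern distribution, that distribution is unchanged when each $\pi_c$ is replaced by $(\pi_c+\pi_cS)/2$. By part (a), it can then be generated from any root edge without adding classes.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{single}]
(a) We can insert a node on any edge by writing its matrix as $P=H(H^{-1}P)$, where $H$ is a positive strand-symmetric stochastic matrix close to the identity. Both factors are positive, invertible, stochastic and strand-symmetric. Every marginal satisfies $\pi^v=\pi^vS$, so the reversed matrices $\diag(\pi^v)^{-1}(P^{uv})^\intercal\diag(\pi^u)$ have the same four properties. Reverse the path from the root to the new node, and suppress the old root by multiplying its two matrices.

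(b) Let $s$ be the most recent common ancestor of two terminal nodes and let $J$ be their joint probability matrix. As observed by \citet{kaehler2017}, $SJ^{-1}SJ$ is similar to $S\diag(\pi^s)^{-1}S\diag(\pi^s)$, since the transition matrices commute with $S$. So $p$ determines $\kappa(s)=\max_a\pi^s(a)/\pi^s(\bar a)$ for each pair. For a child $v$ of $u$,
\begin{align*}
\pi^v(b)=\sum_a\pi^u(a)P^{uv}(a,b)\leq\kappa(u)\sum_a\pi^u(\bar a)P^{uv}(a,b)=\kappa(u)\pi^v(\bar b).
\end{align*}
By positivity the inequality is strict if $\kappa(u)>1$. Hence a regular class is skewed exactly when the largest value of $\kappa$ over pairs exceeds one. In that case the pairs that attain it are exactly those separated by the root edge.
\end{proof}

\subsection{The Pattern Distribution Confines the Root}

By Remark~\ref{anywhere}, nothing can be said about the root of a mixture unless its pattern distribution is asymmetric. Our main result needs no further assumption beyond regularity.

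\begin{thm}\label{upper}
Suppose that two regular mixtures on $\cT$, rooted on $e$ and $e'$, have the same asymmetric pattern distribution. If they contain $N$ skewed classes in total, then
\begin{align*}
d(e,e')\leq3N-5.
\end{align*}
\end{thm}

We first translate the problem into linear algebra. Let $\cP$ and $\cQ$ be disjoint sets that index the skewed classes rooted on $e$ and on $e'$ respectively. Both are nonempty because the common distribution $p$ is asymmetric. So $N\geq2$, and we may assume that $d=d(e,e')\geq1$.

For $c\in\cP\cup\cQ$ and $1\leq j\leq d$, put
\begin{align*}
E_{c,j}(a,y)=\sP_c(X_{L_j}=y\mid X_{v_j}=a),\qquad D_{c,j}(y)=\diag E_{c,j}(\cdot,y).
\end{align*}
As $y$ varies, the matrices $D_{c,j}(y)$ sum to the identity and span all diagonal $4\times4$ matrices. Let $K_{c,1}$ be the identity. For $2\leq j\leq d$, let $K_{c,j}=P_c^{v_{j-1}v_j}$ if $c\in\cP$ and $K_{c,j}=(P_c^{v_jv_{j-1}})^\intercal$ if $c\in\cQ$. Every $K_{c,j}$ is invertible and commutes with $S$, and it is positive if $j\geq2$.

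We also need row vectors $\ell_c(x)$ and column vectors $\rho_c(z)$ for the two ends of the path. Write $\sP^*_c$ for the signed measure given by the root weights \eqref{signed}. The entries at state $a$ are
\begin{align*}
\ell_c(x)(a)&=\begin{cases}\sP^*_c(X_{L_0}=x,\,X_{v_1}=a),&c\in\cP,\\ \sP_c(X_{L_0}=x\mid X_{v_1}=a),&c\in\cQ,\end{cases}\\
\rho_c(z)(a)&=\begin{cases}\sP_c(X_{L_{d+1}}=z\mid X_{v_d}=a),&c\in\cP,\\ -\sP^*_c(X_{L_{d+1}}=z,\,X_{v_d}=a),&c\in\cQ.\end{cases}
\end{align*}
For a pattern $x=(x_0,\ldots,x_{d+1})$ on $L_0,\ldots,L_{d+1}$, the numbers
\begin{align}
\ell_c(x_0)\,K_{c,1}D_{c,1}(x_1)\cdots K_{c,d}D_{c,d}(x_d)\,\rho_c(x_{d+1})\label{chain}
\end{align}
sum to $p(x)-\bar p(x)$ over $\cP$ and to $\bar p(x)-p(x)$ over $\cQ$.

Let $V=\bigoplus_cV_c$, where each $V_c$ is a copy of $\mathbb{R}^4$. For a set $I$ of classes, write $u_I$ for the projection of $u\in V$ to $V_I=\bigoplus_{c\in I}V_c$. Dropping the index $c$ denotes concatenation of vectors or the direct sum of matrices. Define subspaces of $V$ by
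\begin{align*}
R_0=\spn_x\{\ell(x)\},\qquad R_j=\spn\{uK_jD_j(y):u\in R_{j-1},\ y\text{ a pattern on }L_j\}.
\end{align*}

\begin{dfn}
A subspace $R\subseteq V$ {\it splits} if $R=(R\cap V_\cP)\oplus(R\cap V_\cQ)$. A set $I$ of classes is {\it free} in $R$ if the projection $R\to V_I$ is onto.
\end{dfn}

The subspaces $R_j$ have four properties.
\begin{enumerate}[label=(\Alph*),ref=(\Alph*)]
\item\label{mono} $R_{j-1}K_j\subseteq R_j$, by summing over $y$. So dimensions do not decrease with $j$, and free sets remain free. Each single class of $\cQ$ is free in $R_0$.
\item\label{twist} $R_j$ is invariant under the block diagonal matrix $\Sigma$ that has blocks $-S$ on $\cP$ and $S$ on $\cQ$. This follows from $\ell(\bar x)=\ell(x)\Sigma$, $\Sigma K_j=K_j\Sigma$ and $D_j(\bar y)=\Sigma D_j(y)\Sigma$.
\item\label{codim} $\dim R_d\leq4N-4$. By \eqref{chain} every $\rho(z)$ annihilates $R_d$, and for $c\in\cP$ the vectors $\rho_c(z)$ already span four dimensions.
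\item\label{nosplit} No $R_j$ splits. If one did then so would $R_d$, since all the matrices are block diagonal. Each $\rho(z)$ would then annihilate the $\cP$ part of every vector in $R_d$, and \eqref{chain} would give $p=\bar p$.
\end{enumerate}

We shall show that the largest free set grows at least once in every three steps. The first of two lemmas turns positivity into a constraint on signs. A square matrix is {\it monomial} if it has exactly one non-zero entry in each row and column. Products and quotients of vectors are taken entrywise.

\begin{lem}\label{signs}
Let $K$ and $K'$ be positive invertible $4\times4$ matrices, let $E$ and $E'$ be stochastic matrices with four rows and rank four, and let $G$ be monomial. Suppose that column vectors $k,k',g,g'$ satisfy
\begin{align}
GK'\diag(k)E'=K\diag(g)E,\qquad GK'\diag(k')E'=K\diag(g')E,\label{pair}
\end{align}
and that $k$ and $g'$ are positive. Then all non-zero entries of $G$ have the same sign.
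\end{lem}

\begin{proof}
The left side of the first equation has rank four, so $g$ has no zero entry. Put $M=K^{-1}GK'$. Taking row sums in the first equation gives $Mk=g$. The two equations together give $M\diag(k')E'=\diag(g'/g)M\diag(k)E'$. We can cancel $E'$, so
\begin{align*}
M\diag(k'/k)=\diag(g'/g)M.
\end{align*}
Let $\lambda\neq0$ be any entry of $g'/g$. Choose a polynomial $\phi$ that is one at $\lambda$ and zero at every other value occurring in $g'/g$ or $k'/k$. Then $M\diag(\phi(k'/k))=\diag(\phi(g'/g))M$. Apply both sides to $k$ and multiply by $K$ to obtain
\begin{align*}
GK'\big(k\,\phi(k'/k)\big)=K\big(g\,\phi(g'/g)\big)=\lambda^{-1}K\big(g'\phi(g'/g)\big).
\end{align*}
The vector $g'\phi(g'/g)$ is non-negative and non-zero, so every entry on the right is non-zero and has the sign of $\lambda$. On the left, $G$ multiplies a non-negative vector. The non-zero entry in each row of $G$ must therefore have the sign of $\lambda$.
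\end{proof}

\begin{lem}\label{splitting}
Let $0\leq j\leq d-2$ and let $f$ be a positive integer. Assume that
\begin{enumerate}[label=(\alph*),ref=(\alph*)]
\item\label{stall} $\dim R_j=\dim R_{j+1}=4f$, and $R_{j+1}$ has a free set of size $f$; and
\item\label{functional} for every set $I$ of size $f$ that is free in $R_{j+1}$ and every $c\notin I$, there is a positive column vector $k$ such that $u_ck=0$ for all $u\in R_{j+2}$ with $u_I=0$.
\end{enumerate}
Then $R_{j+1}$ splits.
\end{lem}

\begin{proof}
Write $R=R_{j+1}$ and fix a free set $I$ of size $f$. The projection $R\to V_I$ is an isomorphism, so there are $4\times4$ matrices $G_{ic}$ such that
\begin{align*}
R=\Big\{u\in V:u_c=\sum_{i\in I}u_iG_{ic}\text{ for all }c\notin I\Big\}.
\end{align*}
It is enough to show that $G_{ic}=0$ whenever one of $i$ and $c$ is in $\cP$ and the other is in $\cQ$. Suppose instead that $G=G_{ic}\neq0$ for such a pair. Let $U$ be the set of $u\in R$ that vanish on $I\setminus\{i\}$. On $U$ the component $u_i$ is arbitrary and $u_c=u_iG$.

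Any block diagonal matrix $H$ that preserves $R$ preserves $U$, and so satisfies $H_iG=GH_c$. Taking $H=\Sigma$, by \ref{twist}, gives
\begin{align}
SGS=-G.\label{anti}
\end{align}
By \ref{stall} and \ref{mono} we have $R=R_jK_{j+1}$, so we may also take $H=D_{j+1}(y)$ for any $y$. Hence $G(a,b)\neq0$ implies that row $a$ of $E_{i,j+1}$ equals row $b$ of $E_{c,j+1}$. Each of these matrices has distinct rows, so $G$ has at most one non-zero entry in each row and column.

Take $k$ from \ref{functional}. On $R_{j+2}$ the functional $u\mapsto u_ck$ depends only on $u_I$, so it equals $\sum_{h\in I}u_hg_h$ for some column vectors $g_h$. Evaluate it at $uK_{j+2}D_{j+2}(y)$ for all $u\in U$ and all $y$. With $g=g_i$, the result is
\begin{align}
GK_{c,j+2}\diag(k)E_{c,j+2}=K_{i,j+2}\diag(g)E_{i,j+2}.\label{first}
\end{align}
The left side is non-zero, so $g\neq0$. Since $K_{i,j+2}$ is positive and $E_{i,j+2}$ has independent rows, the right side has no zero row. Thus $G$ has no zero row and is monomial.

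As $G$ is invertible, $R$ projects injectively to $V_{I'}$, where $I'=(I\setminus\{i\})\cup\{c\}$. So $I'$ is also free. Applying \ref{functional} to $I'$ and $i$ gives a positive $g'$ such that $u_ig'=\sum_{h\in I'}u_hk'_h$ on $R_{j+2}$. Evaluating at the same vectors as before gives \eqref{first} with $k'_c$ and $g'$ in place of $k$ and $g$. By Lemma~\ref{signs} the non-zero entries of $G$ have one sign, which contradicts \eqref{anti}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $f_j$ be the largest size of a free set in $R_j$. By \ref{mono}, $1\leq f_0\leq\cdots\leq f_d$. We claim that
\begin{align}
f_{j+3}>f_j\quad\text{for }0\leq j\leq d-3.\label{growth}
\end{align}
Suppose that $f_{j+3}=f_j=f$. Take any set $I$ of size $f$ that is free in $R_{j+1}$ and any $c\notin I$, and put
\begin{align*}
W_t=\{u_c:u\in R_t,\ u_I=0\}\subseteq V_c.
\end{align*}
The matrices $D_{c,t}(y)$ span the diagonal matrices. So $W_t$ contains the standard basis vector for the state $a$ whenever some vector in $W_{t-1}K_{c,t}$ is non-zero at $a$.

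In $R_{j+3}$ the set $I$ is free and $I\cup\{c\}$ is not, so $W_{j+3}\neq V_c$. There is therefore a state $a$ at which all vectors in $W_{j+2}K_{c,j+3}$ vanish. Column $a$ of $K_{c,j+3}$ is then a positive vector that annihilates $W_{j+2}$, which is assumption~\ref{functional} of Lemma~\ref{splitting}. It also follows that $W_{j+2}$ contains no standard basis vector, so $W_{j+1}=0$. This holds for every $c\notin I$, so $\dim R_{j+1}=4f$. Since $4f\leq\dim R_j\leq\dim R_{j+1}$, assumption~\ref{stall} holds as well. Thus $R_{j+1}$ splits, contrary to \ref{nosplit}, and \eqref{growth} is proved.

Now suppose that $d\geq3N-4$ and take $j=3(N-2)\leq d-2$. By \eqref{growth}, $f_j\geq N-1$. By \ref{mono} and \ref{codim}, the spaces $R_j$, $R_{j+1}$ and $R_{j+2}$ all have dimension $4N-4$. So assumption~\ref{stall} holds with $f=N-1$. Assumption~\ref{functional} holds for any positive $k$, because $R_{j+2}$ projects injectively to $V_I$ for every free set $I$ of that size. Again $R_{j+1}$ splits, which is impossible. Hence $d\leq3N-5$.
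\end{proof}

\subsection{The Bound Is Attained}

\begin{thm}\label{sharp}
Let $N_1,N_2\geq1$ and $N=N_1+N_2$. Let $e$ and $e'$ be any edges of $\cT$ with $d(e,e')=3N-5$. Then there are regular mixtures rooted on $e$ and $e'$ that have the same asymmetric pattern distribution. Each has $N$ classes, of which $N_1$ and $N_2$ respectively are skewed. Every skewed class has Kimura three-parameter matrices and is compositionally asymmetric at every node.
\end{thm}

\begin{remark}\label{total}
The case $N=2$ gives two-class mixtures on three taxa with different roots and the same asymmetric distribution. More generally, consider pairs of regular mixtures that have at most $m\geq2$ classes each and a common asymmetric distribution. By Theorems \ref{upper} and \ref{sharp}, the greatest distance between their roots, over all trees, lies between $3m-5$ and $6m-5$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{sharp}]
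We first build $N$ skewed classes whose differences $p_c-\bar p_c$ balance, and then add classes that are not skewed.

Give each state two signs, with $\sigma=1$ exactly on $\{\mathrm{A},\mathrm{G}\}$ and $\tau=1$ exactly on $\{\mathrm{A},\mathrm{T}\}$. Complementation changes $\sigma$ and preserves $\tau$. For $0<\theta,\psi<1$ the Kimura matrix
\begin{align*}
P(a,b)=\tfrac14\big(1+\theta\sigma(a)\sigma(b)\big)\big(1+\psi\tau(a)\tau(b)\big)
\end{align*}
is positive, invertible and strand-symmetric. Take $\psi=1/2$ on the two halves of the root edge and $\psi=1/4$ elsewhere. Give class $c$ the root distribution $\frac14(1+\frac12\tau+\epsilon_c\sigma)$, where $0<|\epsilon_c|<1/2$. Every marginal then has the form $\frac14(1+\mu\tau+\epsilon\sigma)$ with $\mu,\epsilon\neq0$. Its A to T and G to C ratios are distinct and lie on the same side of one, so it is compositionally asymmetric.

The difference $p_c-\bar p_c$ has root weights $\epsilon_c\sigma/2$. It is therefore the product of a signed measure for the signs $\sigma$ and a distribution for the signs $\tau$. The latter is the same for every class and either root, so we need only consider $\sigma$.

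{\it A block of three edges.} The path $v_1,\ldots,v_d$ consists of $N-2$ blocks of three edges. In one block, let $\theta$ equal $\alpha,\beta,\gamma$ on the path edges, and $\eta,\eta'$ on the edges that leave the path at the two inner nodes. Let $h,h'$ be the signs at the ends of the block and $y,y'$ the signs at the far ends of those two side edges. Up to a positive constant, summing over the inner signs gives
\begin{align*}
B(\alpha,\beta,\gamma)&=\tfrac14\sum_{u,u'=\pm1}(1+\alpha hu)(1+\eta uy)(1+\beta uu')(1+\eta'u'y')(1+\gamma u'h')\\
&=(1+\alpha\eta hy)(1+\gamma\eta'h'y')+\beta(\alpha h+\eta y)(\gamma h'+\eta'y').
\end{align*}
We have $hh'=(hu)(uu')(u'h')$, and $s(1+\theta s)=\theta(1+s/\theta)$ for $s=\pm1$. Hence
\begin{align}
hh'B(\alpha,\beta,\gamma)=\alpha\beta\gamma\,B(1/\alpha,1/\beta,1/\gamma).\label{invert}
\end{align}
For $|t|<1/2$ put
\begin{align*}
\alpha_t=\sqrt{1+t},\quad\gamma_t=\frac1{\sqrt{1-t}},\quad\beta_t=\alpha_t\gamma_t,\quad\eta_t=\frac1{2\alpha_t},\quad\eta'_t=\frac{\gamma_t}2.
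\end{align*}
With these five values, $(1-t)B$ equals
\begin{align*}
F_t=\big(1+\tfrac12hy\big)\big(1-t+\tfrac12h'y'\big)+\big((1+t)h+\tfrac12y\big)\big(h'+\tfrac12y'\big).
\end{align*}
This is affine in $t$, say $F_t=F_0+tF'$. The functions $F_0$ and $F'$ are linearly independent, since $F'\neq0$ and only $F_0$ contains the term $yy'$.

{\it The skewed classes.} Choose distinct numbers $t_c$, with $t_c\in(-1/2,0)$ for the $N_1$ classes $c\in\cP$ and $t_c\in(0,1/2)$ for the $N_2$ classes $c\in\cQ$. Write $t=t_c$. A class in $\cP$ is rooted on $e$ and uses $\alpha_t,\beta_t,\gamma_t$ in every block. A class in $\cQ$ is rooted on $e'$ and uses their reciprocals. Both use $\eta_t,\eta'_t$ on the side edges. All of these values lie in $(0,1)$. On the root edge take $\theta=1/2$ on the half that leads to the path and $\theta=1/4$ on the other half. Take $\theta=1/2$ on every remaining edge.

Let $h_b$ be the sign at $v_{3b+1}$ for $0\leq b\leq N-2$, let $y_b,y'_b$ be the side signs of block $b$, and let $z,z'$ be the signs at the outer ends of $e,e'$. Each of these signs governs exactly one of the sets $L_j$, through a matrix of rank two that does not depend on the class. So one injective linear map takes the signed measure of these signs to that of the terminal signs, for all classes.

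For $c\in\cP$, summing over the sign $s$ at the root gives
\begin{align*}
\sum_{s=\pm1}\epsilon_cs\big(1+\tfrac14sz\big)\big(1+\tfrac12sh_0\big)=\epsilon_ch_0\big(1+\tfrac12h_0z\big).
\end{align*}
The signed measure for class $c$ is therefore $C_c\epsilon_c\Phi(t_c)$, where $C_c>0$ does not depend on $\epsilon_c$ and
\begin{align*}
\Phi(t)=h_0\big(1+\tfrac12h_0z\big)\big(1+\tfrac12h_{N-2}z'\big)\prod_{b=1}^{N-2}F_t(h_{b-1},y_b,y'_b,h_b).
\end{align*}
For $c\in\cQ$ the root contributes $\epsilon_ch_{N-2}(1+\frac12h_{N-2}z')$ instead. Write $h_{N-2}=h_0\prod_bh_{b-1}h_b$ and apply \eqref{invert} in each block. The signed measure is again $C_c\epsilon_c\Phi(t_c)$ for some $C_c>0$.

The function $F_t$ is unchanged when all four of its signs change, so it depends only on $(hy,hy',hh')$. These triples vary independently from block to block. Thus $\Phi(t)$ is a nowhere vanishing factor times the tensor power $(F_0+tF')^{\otimes(N-2)}$, whose $N-1$ coefficients as a polynomial in $t$ are linearly independent. By the Vandermonde determinant, any $N-1$ of the $\Phi(t_c)$ are independent, and
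\begin{align*}
\sum_c\lambda_c\Phi(t_c)=0
\end{align*}
for some $\lambda_c$ that are all non-zero. For small $\omega>0$, set $\epsilon_c=\omega\lambda_c/C_c$ on $\cP$ and $\epsilon_c=-\omega\lambda_c/C_c$ on $\cQ$. Then
\begin{align}
\sum_{c\in\cP}(p_c-\bar p_c)=\sum_{c\in\cQ}(p_c-\bar p_c)\neq0.\label{balance}
\end{align}

{\it The mixtures.} The distribution $p^0_c=(p_c+\bar p_c)/2$ belongs to a regular class that is not skewed. By Proposition~\ref{single} it can be generated from either root. By \eqref{balance},
\begin{align*}
\frac1N\Big(\sum_{c\in\cP}p_c+\sum_{c\in\cQ}p^0_c\Big)=\frac1N\Big(\sum_{c\in\cP}p^0_c+\sum_{c\in\cQ}p_c\Big),
\end{align*}
and this distribution is asymmetric. The left side is a mixture rooted on $e$ and the right side is a mixture rooted on $e'$.
\end{proof}

\subsection{Continuous-Time Models with Rates Across Sites}

The classes in Theorem~\ref{sharp} have different relative edge lengths. Linear ambiguity also occurs when the classes share one rate matrix and one set of edge lengths, and differ only in rate and root composition.

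\begin{prop}\label{ras}
Let $\cT$ have $n\geq3$ terminal nodes and edges of equal length, and place the root at the midpoint of an edge. Take $4n-5$ Jukes--Cantor classes with any distinct positive rates and any positive weights. There are root distributions for these classes such that every class is regular and compositionally asymmetric at every node, and the pattern distribution is asymmetric and is the same for all $2n-3$ root edges.
\end{prop}

\begin{proof}
Subdivide every edge at its midpoint. In class $c$, each of the $4n-6$ half-edges keeps its state with probability $\theta_c\in(0,1)$ and otherwise draws a uniform state. The $\theta_c$ are distinct. For root weights $\nu$, let $p(\nu,\theta)$ be the resulting measure on patterns. It is linear in $\nu$ and is a polynomial of degree at most $4n-6$ in $\theta$.

Let $\lambda_c=\prod_{c'\neq c}(1-\theta_{c'})/(\theta_c-\theta_{c'})\neq0$. Lagrange interpolation gives $\sum_c\lambda_cp(\nu,\theta_c)=p(\nu,1)$. Let $\pi_0$ be uniform, let $\varphi=(2,1,-1,-2)$, and put $\pi_c=\pi_0+\omega\lambda_c\varphi/w_c$ for small $\omega>0$. Every marginal is $\pi_0$ plus a small non-zero multiple of $\varphi$, so is compositionally asymmetric. The pattern distribution is
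\begin{align*}
\sum_cw_cp(\pi_0,\theta_c)+\omega\,p(\varphi,1).
\end{align*}
The first term is symmetric, and by reversibility does not depend on the root. The second equals $\omega\varphi(a)$ at the pattern in which every taxon has state $a$, and is zero at non-constant patterns. So it is asymmetric and does not depend on the root either.
\end{proof}

\section{Reconstruction from Data: The Effect of a Fixed Skew}\label{data}

Theorem~\ref{upper} applies however small the asymmetry is. We now suppose that a definite amount of skew is visible on one side of the root, and ask how many classes are needed to fit the data with a distant root. The fitted classes need not be regular. Write $\TV$ for total variation distance and $p_L$ for the marginal of $p$ on a set $L$ of taxa.

\begin{dfn}
A stochastic matrix is {\it $\delta$-regular} if all of its entries and the absolute value of its determinant are at least $\delta$.
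\end{dfn}

\begin{thm}\label{robust}
For every $\delta>0$ there is a $\zeta\in(0,1)$ with the following property. Let $p$ come from a regular mixture of $m$ classes with root $r$ on $e$, and let $d=d(e,e')\geq1$. Suppose there are taxa $a_j\in L_j$ for $1\leq j\leq d$ such that, in every class, $P^{rv_1}$, each $P^{v_jv_{j+1}}$ and each $P^{v_ja_j}$ are $\delta$-regular. Put $\epsilon=\TV(p_{L_0},\bar p_{L_0})$. If $q$ comes from any mixture of at most $m'$ classes rooted on $e'$, then
\begin{align}
3\TV(p,q)\geq\epsilon-2\sqrt{mm'}\,\zeta^{\lfloor(d-1)/4\rfloor}.\label{tv}
\end{align}
In particular, if $\epsilon>0$ and $\TV(p,q)\leq\epsilon/6$, then $d\leq C\log(2mm'/\epsilon)$, where $C$ depends only on $\delta$.
\end{thm}

\begin{prop}\label{doubling}
The pattern distribution of any regular mixture of $m$ classes rooted on $e$ is also that of a regular mixture of $2^{d+1}m$ classes rooted on $e'$, where $d=d(e,e')\geq1$.
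\end{prop}

\begin{example}
Take a caterpillar tree, with $e$ and $e'$ terminal edges at opposite ends. Use a single class rooted on $e$, with a fixed positive skewed root distribution and a fixed positive, invertible, strand-symmetric matrix on every edge. Then $\delta$ and $\epsilon$ are positive and do not depend on $d$. By the two results above, the least number of classes that reproduces this distribution from $e'$ is $2^{\Theta(d)}$. So the logarithmic dependence on $m'$ in Theorem~\ref{robust} cannot be improved.
\end{example}

To prove Theorem~\ref{robust} we compare the two mixtures four nodes at a time. Consider hidden states $h_1,\ldots,h_4$, each of which independently emits an observed state $x_i$ through a $4\times4$ stochastic matrix $E_i$. We define two compact sets of distributions for $(x_1,\ldots,x_4)$. In $\mathcal{A}$, the hidden states have probability proportional to
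\begin{align*}
g(h_1)K_1(h_1,h_2)K_2(h_2,h_3)K_3(h_3,h_4)g'(h_4),
\end{align*}
where $g,g'\in[\delta,1]^4$ and all $K_i$ and $E_i$ are $\delta$-regular. In $\mathcal{B}_\eta$, the sequence $h_4,h_3,h_2,h_1$ is a Markov chain whose transition matrix from $h_3$ to $h_2$ has an entry at most $\eta$. Its other parameters and the $E_i$ are arbitrary. The {\it affinity} of two distributions $\nu$ and $\nu'$ is $\sum_x\sqrt{\nu(x)\nu'(x)}$. It is at most one, with equality only if $\nu=\nu'$.

\begin{lem}\label{window}
There are $\eta\in(0,1/4)$ and $\xi\in(0,1)$, depending only on $\delta$, such that every member of $\mathcal{A}$ has affinity at most $\xi$ with every member of $\mathcal{B}_\eta$.
\end{lem}

\begin{proof}
We first show that $\mathcal{A}$ and $\mathcal{B}_0$ are disjoint, using the spectral argument of \citet{chang1996}. A member of either set has the form
\begin{align*}
\sum_{h_2,h_3}J(h_2,h_3)U(h_2,x_1)E_2(h_2,x_2)E_3(h_3,x_3)U'(h_3,x_4),
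\end{align*}
where $J$ is the joint distribution of $(h_2,h_3)$ and $U,U'$ are stochastic. For $\mathcal{A}$, all five matrices are invertible and $J$ is positive. For $\mathcal{B}_0$, $J$ has a zero entry.

Suppose that one distribution has both representations. Its marginals $U^\intercal JU'$ and $E_2^\intercal JE_3$ are invertible, so all five matrices are invertible in both. The joint probabilities of $(x_1,x_3)$ together with $x_2=y$ form the matrix $A_y=U^\intercal\diag(E_2(\cdot,y))JE_3$, and
\begin{align*}
\Big(\sum_{y'}A_{y'}\Big)^{-1}A_y=(JE_3)^{-1}\diag(E_2(\cdot,y))\,JE_3.
\end{align*}
The joint eigenvalues of these four commuting matrices are the rows of $E_2$. So the distribution determines $E_2$, and likewise $E_3$, up to the order of their rows. The marginal $E_2^\intercal JE_3$ then determines $J$ up to the order of its rows and columns, which is a contradiction.

The parameter sets are compact, so $\mathcal{A}$ is also disjoint from $\mathcal{B}_\eta$ for some small $\eta>0$. The affinity is continuous and less than one on the compact set $\mathcal{A}\times\mathcal{B}_\eta$.
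\end{proof}

\begin{proof}[Proof of Theorem~\ref{robust}]
Put $k=\lfloor(d-1)/4\rfloor$. For $1\leq i\leq k$, window $i$ consists of the nodes $v_{4i-3},\ldots,v_{4i}$ and their taxa $a_j$. Call the window {\it weak} for a class of $q$ if the matrix of that class from $v_{4i-1}$ to $v_{4i-2}$ has an entry at most $\eta$.

Consider the distribution of the taxa in window $i$ given those in windows $i+1,\ldots,k$. For a class of $p$ it lies in $\mathcal{A}$. Indeed, $g$ is the marginal at $v_{4i-3}$, and $g'$ is $P^{v_{4i}v_{4i+1}}$ times the likelihood vector at $v_{4i+1}$ of the given states, scaled to sum to one. Both have entries in $[\delta,1]$. For a class of $q$, the given taxa are not descendants of $v_{4i}$, so within the window the conditioning changes only the initial distribution at $v_{4i}$. If the window is weak, the conditional distribution lies in $\mathcal{B}_\eta$ whenever it is defined.

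Suppose that a class $c'$ of $q$ has at least $k/2$ weak windows, and let $c$ be any class of $p$. Summing over windows $1,2,\ldots,k$ in turn and using Lemma~\ref{window} shows that their marginals on the $4k$ taxa have affinity at most $\xi^{k/2}$. Taking marginals cannot decrease affinity, so the same bound holds for $p_c$ and $q_{c'}$. Let $q^*=\sum w'_{c'}q_{c'}$ be the part of $q$ due to such classes, and let $w$ be its total mass. Then
\begin{align*}
\sum_x\min\{p(x),q^*(x)\}\leq\sum_x\sqrt{p(x)q^*(x)}\leq\sum_{c,c'}\sqrt{w_cw'_{c'}}\,\xi^{k/2}\leq\sqrt{mm'}\,\xi^{k/2},
\end{align*}
and so
\begin{align}
\TV(p,q)\geq\sum_x\max\{q^*(x)-p(x),0\}\geq w-\sqrt{mm'}\,\xi^{k/2}.\label{mass}
\end{align}

Every other class of $q$ has at least $k/2$ matrices on the path whose entries all exceed $\eta$. Each of these contracts total variation by a factor of at most $1-4\eta$. The marginals of $q_{c'}$ and $\bar q_{c'}$ on $L_0$ arise by passing two root distributions through this path. Therefore $\TV(q_{L_0},\bar q_{L_0})\leq w+(1-4\eta)^{k/2}$, and the triangle inequality gives
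\begin{align*}
\epsilon\leq2\TV(p,q)+w+(1-4\eta)^{k/2}.
\end{align*}
Together with \eqref{mass} this proves \eqref{tv} for $\zeta=\max\{\xi,1-4\eta\}^{1/2}$. The last assertion follows by taking logarithms.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{doubling}]
Insert a node $r'$ on $e'$ as in the proof of Proposition~\ref{single}. The path from $r$ to $r'$ has $d+1$ edges. Allowing any node to be the root for the moment, it is enough to replace a regular class rooted at a node $u$ by two regular classes rooted at a neighbour $v$. At the end we suppress $r$.

Write $P=P^{uv}$, $\mu_0=(\pi^u+\pi^uS)/2$ and $\mu_1=(\pi^u-\pi^uS)/2$, so that $|\mu_1|<\mu_0$ entrywise. With $\sigma$ as in the proof of Theorem~\ref{sharp} and $s>1$, define
\begin{align*}
f_\pm(a)=\tfrac12\big(1\pm\sigma(a)/s\big),\qquad W_\pm(a,b)=P(b,a)\big(\mu_0(b)\pm s\,\sigma(a)\mu_1(b)\big).
\end{align*}
Then
\begin{align*}
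f_+(a)W_+(a,b)+f_-(a)W_-(a,b)=\pi^u(b)P(b,a)=\sP(X_v=a,\,X_u=b).
\end{align*}
The vectors $f_\pm$ are positive. The matrices $W_\pm$ are strand-symmetric, and are positive for $s$ close to one. Their determinants are polynomials in $s$ that do not vanish at zero, so we can also choose $s$ to make them invertible. Divide the rows of $W_\pm$ by their sums, which preserves strand symmetry, and absorb those sums into $f_\pm$. This gives the matrices from $v$ to $u$ and the weighted root distributions of two regular classes. All other edges keep their matrices.
\end{proof}

Both bounds on the root carry over to maximum likelihood.

\begin{cor}\label{ml}
Draw columns independently from a regular mixture on $\cT$ that is rooted on $e$ and has an asymmetric pattern distribution. Maximise the likelihood over a family of mixtures on $\cT$ with at most $m'$ classes. Assume that the family contains the generating mixture and has a compact parameter set for each root edge. Almost surely, for all sufficiently long alignments,
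\begin{enumerate}[label=(\alph*)]
\item the fitted root edge is at most $6m'-5$ nodes from $e$, if every member of the family is regular; and
\item the fitted root is not on any edge $e'$ for which Theorem~\ref{robust} applies and the right side of \eqref{tv} is positive.
\end{enumerate}
\end{cor}

\begin{proof}
The relative entropy of the empirical distribution with respect to the fitted one is no greater than that with respect to the generating distribution $p$, which tends to zero almost surely. By Pinsker's inequality the fitted distribution tends to $p$. For each edge excluded in (a) or (b), the distributions in the family with that root form a compact set. By Theorem~\ref{upper} or Theorem~\ref{robust}, this set does not contain $p$.
\end{proof}

\section{Discussion}\label{discussion}

Kaehler's conditions, imposed on each class, do not guarantee that the root of a mixture is identifiable. Proposition~\ref{ras} shows this even when the unrooted tree, its edge lengths, the rate matrix and the distribution of rates are all known. What survives for regular mixtures is a dichotomy. A symmetric pattern distribution is compatible with every root edge, while an asymmetric one confines the root to a region whose diameter is bounded in terms of the number of skewed classes alone. The proof of Theorem~\ref{upper} does not depend on there being four states, so the same bound holds for other finite alphabets with a complementation, such as words of fixed length under reverse complement.

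Our examples use specially chosen parameters, so they do not conflict with results on generic identifiability. They also let the root composition vary between classes, and we have not determined the worst case when all classes share one root distribution. Proposition~\ref{doubling}, on the other hand, applies to every regular generating model. Allowing enough classes in the fitted model will always make a wrong root fit exactly.

Three further questions remain. The bound $3N-5$ is exact in the number of skewed classes, but in terms of the total number $m$ of classes per mixture, Remark~\ref{total} leaves a gap between $3m-5$ and $6m-5$. The constant $\zeta$ in Theorem~\ref{robust} comes from compactness, and an explicit value would be needed to use \eqref{tv} on a particular alignment. Finally, we have compared mixtures on the same unrooted tree, and it would be useful to know how errors in the topology and in the root interact.

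\end{document}
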